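# Nonparametric inference at selected points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe two independent samples with bounded densities $f$ and $g$ on $\mathbb R^d$, whose difference has Hölder–Zygmund smoothness $s$. At a point given in advance, $f-g$ is estimated and tested at the rate $N^{-s/(2s+d)}$, where $N$ is the order of the smaller sample size. We show that randomized procedures beat this rate, uniformly over the class, when they choose the point from the data.

For a point chosen in the unit cube, the minimax estimation rate is $N^{-s/(2s+d)}(\log N)^{-\min(s,d/2)/(2s+d)}$, with an extra factor $(\log\log N)^{3/4}$ if $s=d/2$. When the class is known, this rate holds conditionally on the selected point. When only a bounded range for $s$ is known, it holds in probability. The conditional testing rate is $(N\log N)^{-s/(2s+d)}$, so pointwise testing becomes easier than pointwise estimation if $s>d/2$.

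In Gaussian white noise, we bound the gain from abstention for linear functionals on symmetric convex classes in terms of the modulus of continuity. We find its exact constant for ellipsoids on which the minimax linear mean squared error is asymptotic to a multiple of $\varepsilon^{2\tau}$, $1/2<\tau\le1$.

**Keywords** Homogeneity test, Pointwise estimation, Selective inference, Abstention, Minimax rates, Adaptivity.

## 1 Introduction

Consider two independent i.i.d. samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ in $\mathbb R^d$, with bounded densities $f$ and $g$. Put
$$\delta=f-g,\qquad N=(n^{-1}+m^{-1})^{-1},$$
and assume that $\delta$ lies in a Hölder–Zygmund ball of order $s$. To compare the populations at a point $x_0$ is to estimate $\delta(x_0)$, or to test whether it vanishes. When $x_0$ is given, both problems have the minimax rate
$$N^{-s/(2s+d)}.\tag{1}$$

Butucea and Tribouley [4] saw in simulations that their pointwise homogeneity test does very well when the point is a lucky one, and they left its choice to the user. We ask what can be achieved when the data make this choice. The statistician now returns a point $\hat x$ and a value $\hat z$, and loses $|\hat z-\delta(\hat x)|$.

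Protection against an arbitrary choice of $\hat x$ costs a logarithm, as in the supremum norm. One would expect the best choice to be neutral. Indeed, the class contains pairs whose noise level and regularity are the same everywhere, so that no point looks easier than another. This expectation is wrong. For $\hat x\in[0,1]^d$, $s\neq d/2$ and randomized procedures, we prove that
$$\inf_{\hat x,\hat z}\ \sup_{f,g}\ \big(E|\hat z-\delta(\hat x)|^2\big)^{1/2}\asymp N^{-\frac{s}{2s+d}}\,(\log N)^{-\frac{\min(s,d/2)}{2s+d}}.\tag{2}$$

The rate (1) is classical for estimation, see Stone [18]. For two-sample tests at a point we refer to [4] and to Kim, Lee and Lei [12]. Donoho [6] relates such rates to a modulus of continuity. It is known that (1) can be improved at each fixed function, but not uniformly (Brown, Low and Zhao [3], Cai and Low [5]). It can also be improved where the density is small (Patschkowski and Rohde [15]). Regression with a reject option similarly exploits regions of low variance (Zaoui, Denis and Hebiri [19]). These gains come from features of the unknown function, whereas (2) holds in the worst case. The effective sample size $N\log N$ is familiar for a nonlinear functional, the $L_1$ norm (Lepski, Nemirovski and Spokoiny [13]).

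Test locations are chosen from the data by Jitkrittum et al. [11]. Inference after selection is studied by Berk et al. [2] and, conditionally on the selection, by Fithian, Sun and Taylor [7]. Bayarri and DeGroot [1] noticed that a selected observation can be more informative than an unselected one. Quantum optics uses this effect: see Gendra et al. [9] for estimation with abstention. The Gaussian filter of our Lemma 2 is a matrix form of the filter of Fiurášek and Cerf [8]. To our knowledge, the minimax gain from selection has not been determined in a nonparametric model.

Our results are the following.

- We find the estimation and testing rates when $\hat x$ must lie in a cube of any side $\Delta\in[0,1]$ and the procedure must answer with probability at least $p\in[1/N,1/2]$. Moving the point and abstaining act through a single parameter. For a known class, the upper bounds hold conditionally on $\hat x$.
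- For $\Delta=1$, the estimation rate is attained in probability by a procedure which knows only an interval containing $s$.
- In white noise, the same phenomenon holds for linear functionals on symmetric convex classes. For ellipsoids with a power-law linear risk, on the smooth side of the elbow in (2), we obtain the exact constant.

Section 2 describes the procedures. The results are stated in Section 3 and discussed in Section 4. The upper bounds are proved in Section 5 and the lower bounds in Section 6. A normal approximation is deferred to the Appendix.

## 2 Selection procedures

The idea is visible on one observation $Z\sim\mathcal N(\mu,1)$. Let $G>1$, and keep $Z$ with probability proportional to $\exp\{(1-1/G)Z^2/2\}$. A kept observation has law $\mathcal N(G\mu,G)$, so $Z/G$ estimates $\mu$ with variance $1/G$. The weight has to be truncated in order to be a probability, and this requires a bound on $\mu$. Smoothness gives such bounds for the increments of $\delta$ between successive resolution levels. We therefore apply the device to these increments, at many points, and report a point at which the observation is kept.

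**Notation.** Let $s\in[s_-,s_+]\subset(0,\infty)$, where $s_-=s_+$ if $s$ is known, and put
$$\alpha=\frac{s_-\wedge d}{4(2s_++d)}.$$
Let $K$ be a bounded kernel supported on $[-\frac12,\frac12]^d$, with integral one and vanishing moments of orders $1,\dots,\lfloor s_+\rfloor$. Write $K_j=2^{jd}K(2^j\cdot)$ and $\delta_j(x)=\int K_j(u-x)\delta(u)\,du$. The procedures use a constant $B$ such that, at the levels considered,
$$|\delta_j(x)-\delta(x)|\le B2^{-js}.\tag{3}$$

Put $\nu=N/8$. We cut from each sample four consecutive blocks whose lengths are independent Poisson variables with mean $\nu$. If a sample is exhausted, we abstain. For $i=1,\dots,4$, let $\Pi_i$ be the counting measure of the $i$-th block of $X$'s minus that of the $i$-th block of $Y$'s. Let $|\Pi_i|$ be the sum of these two counting measures.

**Levels and gains.** Let $T\ge2$ be a tuning parameter. Define
$$a_j=(2^{jd}/N)^{1/2},\qquad \beta_j=2^{-js}/a_j,\qquad v_j=a_j^2\beta_j .$$
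Thus $\beta_j$ is the order of the largest signal-to-noise ratio at level $j$. We use the levels from
$$j_0=\max\{j:\beta_j\ge T\}\qquad\text{to}\qquad j_1=\min\{j:\beta_j\le 1/T\}.$$
With sums over $j_0\le i\le j_1$, put
$$t_j=\frac{T\,v_j^{1/3}}{(\sum_i v_i^{2/3})^{1/2}},\qquad \rho^2=\frac1T\Big(\sum_i v_i^{2/3}\Big)^{3/2}.\tag{4}$$
Let $G$ be the diagonal matrix with entries $G_{j_0}=1$ and $G_j=1+t_j/\beta_j$ for $j_0<j\le j_1$. Finally, let
$$q=C_0T^2,\qquad C_0=10B^2(1+2^{s_+})^2+2^{s_++d/2+3}.$$

**Estimation procedure.** Let $\psi$ be the vector function with coordinates
$$\psi_{j_0}=2^{-j_0d/2}K_{j_0},\qquad \psi_j=2^{-jd/2}(K_j-K_{j-1}),\quad j_0<j\le j_1 .$$
At a point $x$, compute
$$S=\nu^{-1/2}\int\psi(u-x)\,\Pi_1(du),\qquad \hat\Sigma=\nu^{-1}\int(\psi\psi^\top)(u-x)\,|\Pi_2|(du),\qquad\lambda=1+\|\hat\Sigma\|,$$
where $\|\cdot\|$ is the operator norm. Draw $\zeta\sim\mathcal N(0,\lambda I-\hat\Sigma)$ and set
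$$Z=\lambda^{-1/2}(S+\zeta).\tag{5}$$
The added noise makes the covariance of $Z$ close to the identity.

Write $|z|_G^2=\langle z,(I-G^{-1})z\rangle$. The point $x$ is **kept** with probability $\varphi(Z)$, where
$$\varphi(z)=\exp\{(|z|_G^2-q)/2\}\,1_{\{|z|_G^2\le q\}},\tag{6}$$
and its estimate is
$$\hat z_x=(\lambda/\nu)^{1/2}\sum_{j=j_0}^{j_1}2^{jd/2}Z_j/G_j .\tag{7}$$

Let $A$ be the cube in which the point may be chosen. Let $\mathcal G$ be the intersection of $A$ with the lattice of mesh $2^{-j_0}$ through one of its corners. We apply this rule at every $x\in\mathcal G$, with independent randomizations. We then draw $\hat x$ uniformly among the kept points and return $(\hat x,\hat z_{\hat x})$. If no point is kept, we abstain.

**Test procedure.** Let $\gamma$ be the prescribed risk, and put $\Phi_T(\mu)=P(|\mathcal N(\mu,1)|>T)$. At each $x\in\mathcal G$, compute (5) with the scalar function $\psi=2^{-j_1d/2}K_{j_1}$. If $|Z|>T$, keep $x$ with the decision $D=1$. Otherwise keep it with probability $\pi_0=8\Phi_T(B/T)/\gamma$, with the decision $D=0$. Return a uniformly drawn kept point and its decision, and abstain if there is none.

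**Adaptive procedure.** Let $A=[0,1]^d$ and $B=1$, and choose $T$ so that $q=\alpha\log N$. Run the estimation rule for each $\sigma$ in a grid of $[s_-,s_+]$ with mesh $1/\log N$, using $\sigma$ in place of $s$. Let $\mathcal X_\sigma$ be the set of kept points. Discard $\sigma$ if $\#\mathcal X_\sigma<N^{2\alpha}$.

Put $\hat\delta_j^{(i)}(x)=\nu^{-1}\int K_j(u-x)\Pi_i(du)$ and $\mathrm{pen}_j=a_j^2N^{-\alpha/2}$. Define
$$\hat Q_{\sigma,j}=\frac1{\#\mathcal X_\sigma}\sum_{x\in\mathcal X_\sigma}\big(\hat z_x-\hat\delta_j^{(3)}(x)\big)\big(\hat z_x-\hat\delta_j^{(4)}(x)\big),$$
$$U(\sigma)=\mathrm{pen}_{j_1(\sigma)}+\max_{j_1(\sigma)\le j\le j_1(s_-)}\big(\hat Q_{\sigma,j}-\mathrm{pen}_j\big)_+ .$$
This comparison across levels is in the spirit of Goldenshluger and Lepski [10]. We take a minimizer $\hat\sigma$ of $U$ and return a uniform point of $\mathcal X_{\hat\sigma}$ with its estimate. If every $\sigma$ is discarded or a sample is exhausted, we give an arbitrary answer.

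## 3 Theoretical results

### 3.1 Definition of the optimality criterion

Let $A\subset[0,1]^d$ be a closed cube of side $\Delta\in[0,1]$, with edges parallel to the axes. The case $\Delta=0$ is that of a fixed point. Let $\mathcal R$ be a class of pairs $(f,g)$.

A procedure, possibly randomized, either abstains or returns a point $\hat x\in A$ together with a value $\hat z$ or a decision $D\in\{0,1\}$. Let $\mathcal A$ be the event that it answers. The procedure is **allowed** if $P_{f,g}(\mathcal A)\ge p$ for all $(f,g)\in\mathcal R$.

An estimation procedure has **conditional accuracy** $r$ if, for all $(f,g)\in\mathcal R$ and almost surely on $\mathcal A$,
$$E_{f,g}\big[(\hat z-\delta(\hat x))^2\mid\mathcal A,\hat x\big]\le r^2 .$$
Then $\hat z\pm r/\sqrt\gamma$ is a confidence interval of level $1-\gamma$ given the selected point.

A test **separates at distance** $r$ if, for all $(f,g)\in\mathcal R$ and almost surely on $\mathcal A$,
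$$P_{f,g}(D=1\mid\mathcal A,\hat x)\le\gamma\ \text{ when }\delta(\hat x)=0,\qquad P_{f,g}(D=0\mid\mathcal A,\hat x)\le\gamma\ \text{ when }|\delta(\hat x)|\ge r .$$

### 3.2 Assumptions

Let $B^s_{\infty\infty}(R)$ be the set of continuous functions which, on every cube of side $h\le1$, are within $Rh^s$ of a polynomial of degree at most $\lfloor s\rfloor$. For bounded functions, this is one of the usual descriptions of Hölder–Zygmund smoothness. Given $s,R,M>0$, we take
$$\mathcal R=\{(f,g)\text{ densities on }\mathbb R^d:\ f\le M,\ g\le M,\ f-g\in B^s_{\infty\infty}(R)\}.$$
We assume that $0<\gamma<1/2$ and $1/N\le p\le1/2$. The freedom left to the statistician is measured by
$$L=2+\log(1/p)+d\log\big(1+\Delta N^{1/(2s+d)}\big).\tag{8}$$
In Theorems 1 and 2, the constants $C^*$, $C_*$ and $N_0$ depend only on $s,d,R,M,\gamma$.

### 3.3 Main results

| Smoothness | Estimation rate $r^e_{n,m}$ | Testing rate $r^t_{n,m}$ |
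|---|---|---|
| $s<d/2$ | $(NL)^{-s/(2s+d)}$ | $(NL)^{-s/(2s+d)}$ |
| $s=d/2$ | $(NL)^{-1/4}(\log L)^{3/4}$ | $(NL)^{-1/4}$ |
| $s>d/2$ | $N^{-s/(2s+d)}L^{-d/(4s+2d)}$ | $(NL)^{-s/(2s+d)}$ |

Table 1: Minimax rates at a selected point

**Theorem 1** *There exist $C^*$ and $N_0$ such that, for $N\ge N_0$, $\Delta\in[0,1]$ and $p\in[1/N,1/2]$:*

1. *some allowed estimation procedure has conditional accuracy $C^*r^e_{n,m}$;*
2. *some allowed test separates at distance $C^*r^t_{n,m}$.*

The lower bound for estimation holds under a much weaker requirement. It does not condition on $\hat x$, and it excludes even a small probability of success.

**Theorem 2** *There exist $C_*>0$ and $N_0$ such that, for $N\ge N_0$, $\Delta\in[0,1]$ and $p\in[1/N,1/2]$:*

1. *every allowed estimation procedure satisfies*
$$\inf_{(f,g)\in\mathcal R}P_{f,g}\big(|\hat z-\delta(\hat x)|\le C_*r^e_{n,m}\ \big|\ \mathcal A\big)\le\gamma;$$
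2. *no allowed test separates at distance $C_*r^t_{n,m}$.*

**Corollary 1** *Let $r_N$ be the estimation rate of Table 1 with $L=\log N$. Among randomized procedures which always return a point $\hat x\in[0,1]^d$,*
$$\inf_{\hat x,\hat z}\ \sup_{(f,g)\in\mathcal R}E_{f,g}\big(\hat z-\delta(\hat x)\big)^2\asymp r_N^2\qquad\text{as }N\to\infty .$$

The procedures of Theorem 1 use $s$ and $R$. The gain does not depend on this knowledge.

**Theorem 3** *The adaptive procedure depends only on $s_-$, $s_+$ and $d$. For all $s\in(s_-,s_+)$ and $R,M,\gamma>0$, there is a constant $C$ such that it satisfies*
$$\limsup_{N\to\infty}\ \sup_{(f,g)\in\mathcal R}P_{f,g}\big(|\hat z-\delta(\hat x)|>Cr_N\big)\le\gamma .$$

### 3.4 Linear functionals in white noise

Suppose that we observe $\theta+\varepsilon\xi$, where $\xi$ is a white noise on a separable Hilbert space and $\theta$ lies in a convex set $\Theta=-\Theta$. Let $\Lambda$ be a linear functional on the span of $\Theta$, with finite modulus of continuity
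$$\omega(t)=\sup\{\Lambda\theta:\ \theta\in\Theta,\ |\theta|\le t\}.$$
The minimax risk with abstention is defined by
$$\mathcal E(\varepsilon,p)^2=\inf\ \sup_{\theta\in\Theta}E_\theta\big[(\hat z-\Lambda\theta)^2\mid\mathcal A\big],$$
where the infimum is over randomized procedures with $P_\theta(\mathcal A)\ge p$ for all $\theta\in\Theta$. In this model we put $L=\log(1/p)$.

**Theorem 4** *Let $L\ge2$ and $T=\sqrt L$. Let $\beta_j=2^{-j}T$ for $0\le j\le J$, where $J$ is the first index with $\beta_J\le1/T$. Put $u_j=\omega(\varepsilon\beta_j)(T\beta_j)^{-1/2}$. Then, with absolute constants,*
$$c\max_ju_j\ \le\ \mathcal E(\varepsilon,p)\ \le\ C\Big(\sum_ju_j^{4/5}\Big)^{5/4}.$$
*In particular, suppose that $\omega(t)\asymp t^\tau$ on $(0,1]$, with $0<\tau\le1$ and $\tau\ne1/2$, and that $\varepsilon^2L\le1$. Then*
$$\mathcal E(\varepsilon,p)\asymp\varepsilon^\tau L^{-\min(\tau,1-\tau)/2}.$$

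Now let $\Theta=\{\theta\in\ell_2:\sum b_i\theta_i^2\le1\}$ and $\Lambda\theta=\sum l_i\theta_i$, where $b_i>0$ and $\sum l_i^2/b_i<\infty$. Without abstention, the minimax mean squared error of linear estimators is
$$V(\varepsilon)=\sum_i\frac{l_i^2}{\varepsilon^{-2}+b_i}.$$

**Theorem 5** *Assume that $V(\varepsilon)\sim C\varepsilon^{2\tau}$ as $\varepsilon\to0$, with $C>0$ and $1/2<\tau\le1$. If $L\to\infty$ and $\varepsilon^2L\to0$, then*
$$\frac{\mathcal E(\varepsilon,p)^2}{V(\varepsilon)}\ \sim\ \frac{\Gamma(\tau-1/2)}{\sqrt\pi\,\Gamma(\tau+1)}\,(8L)^{\tau-1}.$$

## 4 Discussion

The selected point is easy because of the noise observed there, and not because of the shape of $\delta$. The procedure looks for a place where the fluctuations at several levels are unusually large. The size of such a rare fluctuation is very sensitive to the underlying mean, and so it measures that mean precisely.

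By (8), the point need not move far. A window of side $N^{-1/(2s+d)+\epsilon}$, for any fixed $\epsilon>0$, already gives the full gain. A window of the order of the usual bandwidth gives none when $p=1/2$.

For $s>d/2$, the estimation rate is the standard deviation of a kernel estimator with bandwidth $(N/L)^{-1/(2s+d)}$. The bias of that estimator can be $\sqrt L$ times larger, and selection removes it at no cost in variance. For $s<d/2$, the finest level dominates instead. For $s=d/2$, about $\log L$ levels compete for the budget $\sum t_j^2\le T^2$, which produces the exponent $3/4$. The pole of $\Gamma(\tau-1/2)$ in Theorem 5 marks the same elbow. At the parametric value $\tau=1$, the ratio in Theorem 5 tends to one.

Butucea and Tribouley [4] point out that testing is easier than estimation in the quadratic problem, but not in the pointwise problem. Table 1 shows that, for $s>d/2$, the two pointwise rates also separate as soon as $L\to\infty$. A test has to be sensitive only near $\delta(\hat x)=0$, while an estimator has to be sensitive over the whole range of possible biases.

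The results have some limits. They are asymptotic, the procedures are randomized, and we make no claim about moderate sample sizes. The selected point is not in general the one where the densities differ most. Theorem 3 is not conditional on $\hat x$. For $\tau=1/2$, the two bounds of Theorem 4 differ by a power of $\log L$.

## 5 Proof of the upper bounds

We first bound the bias and the variance in a Gaussian version of the problem (Lemma 1), and compute the effect of the filter (Lemma 2). A normal approximation (Lemma 3) transfers these bounds to the samples, because its error is much smaller than the probability of keeping a point (Lemma 4).

Unless stated otherwise, we argue as if the samples were never exhausted. The eight blocks are then independent Poisson processes. Exhaustion has probability at most $2e^{-cN}$. The constants $c,C$ may change from line to line. In Lemmas 3 and 4 they are uniform in $s\in[s_-,s_+]$, and $N$ is large.

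### 5.1 Bias and variance bounds

Since $K$ reproduces polynomials of degree $\lfloor s\rfloor$, inequality (3) holds on $\mathcal R$ for all $j\ge0$, with $B=(1+\|K\|_1)R$. Let $\mu=ES$ in the estimation procedure.

**Lemma 1** *We have*
$$2^{-2j_1s}\le\rho^2,\qquad\sum_ja_j^2/G_j\le2\rho^2,\qquad a_{j_1}+2^{-j_0s}\le CT\rho .$$
*If (3) holds for $j_0\le j\le j_1$, then*
$$\langle\mu,(G^2-G)\mu\rangle+\operatorname{tr}(G-I)\le q/2.\tag{9}$$
*For fixed $s$ and $T^2\asymp L$, we have $\rho\asymp r^e_{n,m}$.*

*Proof.* By (4), $v_j\le T\rho^2$, $\sum t_j^2=T^2$ and $\sum v_j/t_j=\rho^2$. Moreover $2^{-2js}=v_j\beta_j$ and $a_j^2=v_j/\beta_j$, and $a_j^2/G_j\le v_j/t_j$ for $j>j_0$. The first three inequalities follow, since
$$T\le\beta_{j_0}\le2^{s+d/2}T,\qquad T\le1/\beta_{j_1}\le2^{s+d/2}T .$$

The level $j_0$ does not contribute to (9). For $j>j_0$, (3) gives $|\mu_j|\le B(1+2^s)\beta_j$. Hence the left side of (9) is at most
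$$B^2(1+2^s)^2\sum_{j>j_0}(t_j^2+t_j\beta_j)+\sum_{j>j_0}t_j/\beta_j .$$
Now $t_j\le T$, $\sum_{j>j_0}\beta_j\le4T$ and $\sum_{j\le j_1}1/\beta_j\le2^{s+d/2+2}T$. This proves (9).

Finally,
$$v_j=N^{-2s/(2s+d)}\,\beta_j^{(2s-d)/(2s+d)}.\tag{10}$$
The sum in (4) is therefore of the order of its first term if $s>d/2$, and of its last term if $s<d/2$. If $s=d/2$, it consists of equal terms whose number is of order $\log T$. This gives the three rates of Table 1. ∎

### 5.2 Distribution after selection

**Lemma 2** *Let $Z\sim\mathcal N(\mu,I)$, let $G\ge I$ be any symmetric matrix, and define $\varphi$ by (6) for some $q>0$. Let $W\sim\mathcal N(G\mu,G)$. For every measurable $F\ge0$,*
$$E[\varphi(Z)F(Z)]=(\det G)^{1/2}\,e^{\{\langle\mu,(G-I)\mu\rangle-q\}/2}\ E\big[F(W)1_{\{|W|_G^2\le q\}}\big].\tag{11}$$
*If (9) holds, then $E\varphi(Z)\ge e^{-q/2}/2$, and the law of $G^{-1}Z$ given that $Z$ is kept is at most twice the measure $\mathcal N(\mu,G^{-1})$.*

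*Proof.* The identity (11) follows from
$$|z-\mu|^2-|z|_G^2=\langle z-G\mu,G^{-1}(z-G\mu)\rangle-\langle\mu,(G-I)\mu\rangle .$$
The left side of (9) equals $E|W|_G^2$. So (9) and Markov's inequality give $P(|W|_G^2\le q)\ge1/2$. ∎

### 5.3 Asymptotic distribution

Let $\Sigma$ be the covariance matrix of $S$, and let $\|\cdot\|_F$ be the Frobenius norm. The next lemma is proved in the Appendix.

**Lemma 3** *Assume that $f,g\le M$ and $q\le2\alpha\log N$. Put $\eta=N^{-3\alpha}$. For both choices of $\psi$ in Section 2,*
$$\|\Sigma\|\le C,\qquad E\|\hat\Sigma-\Sigma\|_F^2\le C\eta^2,\qquad E(S_j-ES_j)^4\le C .$$
*Moreover, let $Z^\circ$ have the law $\mathcal N(\lambda^{-1/2}ES,I)$ given $\lambda$. Then the laws of $(\lambda,Z)$ and $(\lambda,Z^\circ)$ are within $C\eta$ in total variation.*

**Lemma 4** *Assume in addition that (3) holds for $j_0\le j\le j_1$. In the estimation procedure,*
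$$P(x\text{ is kept})\ge e^{-q/2}/4,\qquad E\big[(\hat z_x-\delta(x))^2\mid x\text{ is kept}\big]\le C\rho^2 .$$

*Proof.* Since $\lambda\ge1$, the vector $\lambda^{-1/2}\mu$ also satisfies (9). By Lemma 2,
$$\pi^\circ:=E\varphi(Z^\circ)\ge e^{-q/2}/2\ge N^{-\alpha}/2 .$$
By Lemma 3, the probability that $x$ is kept is $\pi^\circ+O(\eta)\ge\pi^\circ/2$.

Let $e=(\hat z_x-\delta(x))/\rho$, and let $e^\circ$ be the same function of $(\lambda,Z^\circ)$. If $G^{-1}Z$ had the law $\mathcal N(\lambda^{-1/2}\mu,G^{-1})$, then (7) would have mean $\delta_{j_1}(x)$ and variance $8\lambda\sum a_j^2/G_j$. Lemmas 1 and 2, applied given $\lambda$, thus yield
$$E[\varphi(Z^\circ)(e^\circ)^2]\le CE[\lambda\varphi(Z^\circ)]\le C\pi^\circ+CE\|\hat\Sigma-\Sigma\|\le C\pi^\circ .$$

To return to $Z$, we need a crude moment bound. We have
$$\hat z_x-\delta_{j_1}(x)=\sqrt8\sum_j\frac{a_j}{G_j}(S_j-\mu_j+\zeta_j)-\sqrt8\sum_{j>j_0}a_j\mu_j\Big(1-\frac1{G_j}\Big).$$
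Since $E\zeta_j^4\le3E\lambda^2\le C$, Lemmas 1 and 3 give $Ee^4\le CT^4$. Truncating $e^2$ at $N^{3\alpha/2}$, we obtain
$$E[\varphi(Z)e^2]\le E[\varphi(Z^\circ)(e^\circ)^2]+C\eta N^{3\alpha/2}+CT^4N^{-3\alpha/2}\le C\pi^\circ .\qquad∎$$

### 5.4 Proof of Theorem 1 - Estimation problem

Let $L_0$ be a large constant. If $L\le L_0$, the ordinary kernel estimator at a fixed point of $A$ has the required accuracy. Otherwise, choose $T$ so that $q=2\alpha L/3$. Then $T\ge2$. Since $L\le3\log N$ for large $N$, Lemma 4 applies.

The computations at distinct points of $\mathcal G$ use the Poisson processes on cubes with disjoint interiors. They are therefore independent. Since $2^{j_0}\ge\frac12(N/T^2)^{1/(2s+d)}$, we have
$$\#\mathcal G\ge2^{-d}(1+\Delta2^{j_0})^d\ge c\,p\,e^L/L .$$
Each point is kept with probability at least $e^{-L/4}/4$. Taking exhaustion into account, we get
$$P(\mathcal A)\ge1-\exp(-c\,p\,e^{L/2})-2e^{-cN}.\tag{12}$$
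For $p\le1/2$ we have $1-e^{-2p}\ge1.2\,p$. So the procedure is allowed when $L_0$ and $N$ are large.

By independence, the law of $\hat z_x$ given $\hat x=x$ is its law given that $x$ is kept. Lemmas 4 and 1 then give the conditional accuracy $Cr^e_{n,m}$. Finally, $P(\hat x=x)\ge P(x\text{ is kept})/\#\mathcal G\ge N^{-2}$. Hence abstaining on exhaustion at most doubles the conditional risk. ∎

For Corollary 1, take $\Delta=1$ and $p=1/2$, so that $L\asymp\log N$. When the procedure abstains, return $\hat z=0$ at any point. The error is then at most $M$, and by (12) this has probability at most $\exp(-N^c)$. The lower bound follows from Theorem 2.

### 5.5 Proof of Theorem 1 - Test problem

If $L\le L_0$, we threshold the ordinary kernel estimator. Otherwise we take $T$ as in Section 5.4. By the choice of $L_0$, we may assume that $T$ is as large as needed.

The function $\Phi_T$ increases with $|\mu|$. For fixed $u$, $\Phi_T(u/T)/\Phi_T(0)\to\cosh u$ as $T\to\infty$. Also $\Phi_T(0)\ge e^{-T^2}\ge e^{-q/2}\ge N^{-\alpha}$. Thus $e^{-q/2}\le\pi_0\le1$. Each point is kept with probability at least $\pi_0$, so (12) holds again. Write $\pi_1=P(|Z|>T)$.

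Suppose that $\delta(x)=0$. Then $|ES|\le B\beta_{j_1}\le B/T$, and Lemma 3 gives $\pi_1\le2\Phi_T(B/T)\le1/2$. Given that $x$ is kept, the error probability is at most $2\pi_1/\pi_0\le\gamma/2$.

Now choose $u$ with $\cosh u>32\gamma^{-2}\cosh B$. We have $2^{-j_1s}\asymp r^t_{n,m}$, and $\lambda\le C$ outside an event of probability $O(\eta)$. If $|\delta(x)|\ge C^*r^t_{n,m}$ with $C^*$ large, then $\lambda^{-1/2}|ES|\ge u/T$ outside this event. Hence $\pi_1\ge\Phi_T(u/T)/2$, and the conditional error probability is at most $\pi_0/\pi_1\le\gamma/2$.

We conclude as in Section 5.4. ∎

### 5.6 Proof of Theorem 3

All statements below are uniform over $\mathcal R$. The levels used by the procedure are at least $c\log N$. So there is a grid point $\sigma_*$, with $0\le s-\sigma_*\le C/\log N$, such that $|\delta_j-\delta|\le2^{-j\sigma_*}$ at all these levels.

Let $\rho$ correspond to $\sigma_*$. In (10) we have $|\log\beta_j|\le C\log\log N$. Replacing $s$ by $\sigma_*$ in the exponents therefore changes each term by a bounded factor, and $\rho\asymp r_N$.

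Let $Q_\sigma$ and $Q_{\sigma,j}$ be the averages over $\mathcal X_\sigma$ of $(\hat z_x-\delta(x))^2$ and of $(\hat z_x-\delta_j(x))^2$. The variable $\#\mathcal X_{\sigma_*}$ is a sum of independent indicators, with mean at least $cN^{3\alpha}/\log N$. With probability tending to one it exceeds half of its mean, and then $\sigma_*$ is not discarded. By Lemma 4, the sum of the squared errors over $\mathcal X_{\sigma_*}$ has expectation at most $C\rho^2E\#\mathcal X_{\sigma_*}$. Hence $Q_{\sigma_*}=O_P(\rho^2)$.

Condition on $\Pi_1$, $\Pi_2$ and the randomizations. Then $\hat Q_{\sigma,j}$ is an average of independent terms. Its mean is $Q_{\sigma,j}$ and, if $\sigma$ is not discarded, its variance is at most $CN^{-2\alpha}(a_j^4+a_j^2Q_{\sigma,j})$. By Chebyshev's inequality,
$$|\hat Q_{\sigma,j}-Q_{\sigma,j}|\le(Q_{\sigma,j}+\mathrm{pen}_j)/2\tag{13}$$
fails with probability at most $CN^{-\alpha}$. There are $O(\log^2N)$ pairs $(\sigma,j)$, so (13) holds for all of them with probability tending to one.

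By Lemma 1, $\mathrm{pen}_{j_1(\sigma_*)}\le\rho^2$ for large $N$, and $|\delta_j-\delta|\le\rho$ for $j\ge j_1(\sigma_*)$. So (13) gives
$$U(\hat\sigma)\le U(\sigma_*)\le3Q_{\sigma_*}+4\rho^2 .$$
Take $j=j_1(\hat\sigma)\vee j_1(\sigma_*)$. Then $\mathrm{pen}_j\le U(\sigma_*)$, and
$$Q_{\hat\sigma,j}\le2\hat Q_{\hat\sigma,j}+\mathrm{pen}_j\le2U(\hat\sigma)+3\,\mathrm{pen}_j\le5U(\sigma_*).$$
Thus $Q_{\hat\sigma}\le2Q_{\hat\sigma,j}+2\rho^2=O_P(\rho^2)$. Markov's inequality for the final uniform draw ends the proof. ∎

### 5.7 Proof of Theorem 4 - Upper bound

By scaling, we take $\varepsilon=1$. Write $\omega_j=\omega(\beta_j)$, which we may assume positive. Convexity of $\Theta$ gives $\omega_{j-1}\le2\omega_j$.

We start from linear approximations of $\Lambda$, as in [6]. If $\|\cdot\|_\Theta$ is the gauge of $\Theta$, then $|\Lambda\theta|\le\omega_j(\|\theta\|_\Theta+|\theta|/\beta_j)$. By the Hahn–Banach theorem, there is a vector $k_j$ with
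$$|k_j|\le\omega_j/\beta_j,\qquad\sup_{\theta\in\Theta}|\Lambda\theta-\langle k_j,\theta\rangle|\le\omega_j .$$
For $j\ge1$, the increments $e_j=k_j-k_{j-1}$ satisfy $|e_j|\le2\omega_j/\beta_j$, and $|\langle e_j,\theta\rangle|\le3\omega_j$ on $\Theta$.

Let $Z$ and $\mu$ be the projections of the observation and of $\theta$ on the span of the $k_j$. Put $w_j=u_j^{4/5}/\sum_iu_i^{4/5}$ and
$$Q=\sum_{j=1}^J\frac{w_j\,e_je_j^\top}{9\omega_j^2},\qquad G=\tfrac12I+\Big(\tfrac14I+\frac{T^2}{100}Q\Big)^{1/2}.$$
Then $G^2-G=T^2Q/100$ and $\langle\mu,Q\mu\rangle\le1$. The triangle inequality for the nuclear norm gives
$$\operatorname{tr}(G-I)\le\frac T{10}\operatorname{tr}Q^{1/2}\le\frac T{10}\sum_j\frac{|e_j|}{3\omega_j}\le0.4\,T^2 .$$
So (9) holds with $q=L$. By Lemma 2, the observation is kept with probability at least $e^{-L/2}/2\ge p$.

When it is kept, we return $\langle k_J,G^{-1}Z\rangle$. From $G^2\ge T^2w_je_je_j^\top/(900\,\omega_j^2)$ we get $|G^{-1}e_j|\le30\,\omega_j/(T\sqrt{w_j})$. Therefore
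$$\langle e_j,G^{-1}e_j\rangle\le60\,u_j^2\,w_j^{-1/2}.$$
If $G^{-1}Z$ had the law $\mathcal N(\mu,G^{-1})$, the bias would be at most $\omega_J\le u_J$. The standard deviation would be at most
$$|k_0|+\sum_{j\ge1}\langle e_j,G^{-1}e_j\rangle^{1/2}\le u_0+\sqrt{60}\,\Big(\sum_ju_j^{4/5}\Big)^{5/4}.$$
Lemma 2 gives the upper bound. If $\omega(t)\asymp t^\tau$ with $\tau\ne1/2$, then $u_j\asymp\varepsilon^\tau T^{-1/2}\beta_j^{\tau-1/2}$. These terms are geometric, so both bounds of the theorem have the stated order. ∎

### 5.8 Proof of Theorem 5 - Upper bound

Put
$$\bar\varepsilon=\varepsilon\sqrt{2L},\qquad z_i=\bar\varepsilon^2b_i,\qquad\Psi(z)=\tfrac12+(\tfrac14+z)^{1/2},\qquad H=\sum_i\frac{l_i^2}{\Psi(z_i)}.$$
We shall show that $\mathcal E^2\sim\varepsilon^2H$. Let us first evaluate this quantity. Stieltjes inversion gives
$$\frac1{\Psi(z)}=\frac1\pi\int_{1/4}^\infty\frac{(y-1/4)^{1/2}}{y\,(y+z)}\,dy,\qquad z\ge0.$$
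Moreover $\sum_il_i^2/(y+z_i)=\bar\varepsilon^{-2}V(\bar\varepsilon/\sqrt y)$. Since $\bar\varepsilon\to0$, the assumption on $V$ applies uniformly in $y\ge1/4$. Hence
$$\varepsilon^2H\sim\frac{(2L)^{\tau-1}V(\varepsilon)}\pi\int_{1/4}^\infty\frac{(y-1/4)^{1/2}}{y^{1+\tau}}\,dy=\frac{\Gamma(\tau-1/2)}{\sqrt\pi\,\Gamma(\tau+1)}(8L)^{\tau-1}V(\varepsilon).$$

For $y\ge1$, we also have $\sum_{z_i>y}l_i^2/z_i\le2\bar\varepsilon^{-2}V(\bar\varepsilon/\sqrt y)\le CHy^{-\tau}$. Fix $\kappa\in(1/\tau,2)$ and put $y_*=L^\kappa$. We deduce that
$$\sum_{z_i>y_*}\frac{l_i^2}{b_i}=o(\varepsilon^2H),\qquad\sum_{z_i>y_*}\frac{l_i^2}{\Psi(z_i)}\le CHy_*^{1/2-\tau}=o(H).\tag{14}$$
The second bound uses $\Psi(z)\ge\sqrt z$ and a dyadic decomposition.

Fix a small $\eta>0$. Partition $(0,y_*]$ into intervals $(z_k^-,z_k^+]$. The first is $(0,\eta]$, and the others have $z_k^+/z_k^-=1+\eta$, except that the last may be shorter. There are $O(\log L)$ intervals, and
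$$\sum_k\Psi(2z_k^+)=O(\sqrt{y_*})=o(L).\tag{15}$$
Write the restriction of $(l_i)$ to $\{i:z_k^-<z_i\le z_k^+\}$ as $\bar l_ke_k$ with $|e_k|=1$, omitting the blocks where it vanishes. Let $Z_k$ be the coordinate of the observation along $e_k$, divided by $\varepsilon$. Then $Z\sim\mathcal N(\mu,I)$ with $\sum z_k^-\mu_k^2\le2L$.

Apply the filter (6) with $G_k=\Psi((1-\eta)z_k^-)$ and $q=(2-\eta)L$. We have $|G\mu|_G^2\le2(1-\eta)L$. By (15), $E|W-G\mu|_G^2=\operatorname{tr}(G-I)=o(L)$. Hence $P(|W|_G^2\le q)\to1$ uniformly on $\Theta$. By (11), the observation is kept with probability at least $p$ when $L$ is large.

We return $\varepsilon\sum_k\bar l_kZ_k/G_k$. By (11) and the first bound in (14), its conditional risk is at most
$$(1+o(1))\,\varepsilon^2\sum_k\bar l_k^2/G_k+o(\varepsilon^2H)\le(1+C\eta+o(1))\,\varepsilon^2H .$$
We let $\eta\to0$. ∎

## 6 Proof of the lower bounds

A bound on the average posterior variance is not enough here, since the statistician may answer only where this variance is small. We need priors whose posteriors remain spread out even after an extreme observation. The next lemma, proved at the end of the section, provides them. It uses high powers of the cosine, in place of the squared cosine familiar from the van Trees inequality.

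**Lemma 5** *Let $t>0$ and $C_2\ge1$. Let $\beta_1,\dots,\beta_J\in[1/(C_2t),\,C_2t]$, and put $\kappa_j=4+t\beta_j$. Let $\vartheta$ have a density proportional to*
$$e^{\ell(\vartheta)}\prod_{j=1}^J\cos^{\kappa_j}(\vartheta_j/\beta_j)\qquad\text{on the box }\ \prod_j[-\pi\beta_j/2,\ \pi\beta_j/2].$$
*Assume that $\ell$ is twice continuously differentiable on the box, with $0\le-\nabla^2\ell\le C_2I$ and $|\nabla\ell|^2\le C_2Jt^2$. Then, for all real $a_1,\dots,a_J$,*
$$\operatorname{Var}\Big(\sum_ja_j\vartheta_j\Big)\ge c\,\frac Jt\,\min_ja_j^2\beta_j,$$
*where $c>0$ depends only on $C_2$.*

The class $\mathcal R$ is symmetric in $f$ and $g$, so we may assume that $n\le m$. Then $N\le n\le2N$. Fix a smooth density $f_0\le M/2$ which is a positive constant on $[-3,4]^d$. We always take $g=f_0$, so the second sample carries no information. Fix also a smooth function $w$, supported on $[-2,2]^d$, with $\int w=0$ and $w=1$ on $[0,1]^d$.

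### 6.1 Proof of Theorem 2 - Estimation problem

Let $T=C_1\sqrt L$ with $C_1$ large. Define $a_j,\beta_j,v_j,j_0,j_1$ as in Section 2. We use the set of levels
$$\mathcal J=\begin{cases}\{j_1\}&\text{if }s<d/2,\\ \{j:T^{-1/2}\le\beta_j\le T^{1/2}\}&\text{if }s=d/2,\\ \{j_0\}&\text{if }s>d/2.\end{cases}$$
Put $J=\#\mathcal J$ and $t=T/\sqrt J$. In each case $c/t\le\beta_j\le Ct$ on $\mathcal J$. By (10),
$$\frac Jt\min_{j\in\mathcal J}v_j\asymp(r^e_{n,m})^2.\tag{16}$$

**Step 1. The prior.** For $j\in\mathcal J$, consider the $k\in\mathbb Z^d$ such that $I_{jk}=2^{-j}(k+[0,1)^d)$ meets $A$. Put $w_{jk}=2^{jd/2}w(2^j\cdot-k)$ and
$$f_\theta=f_0+c_1N^{-1/2}\sum_{j,k}\theta_{jk}w_{jk}.$$
The $\theta_{jk}$ are independent, with densities proportional to $\cos^{4+t\beta_j}(\cdot/\beta_j)$ on $[-\pi\beta_j/2,\pi\beta_j/2]$.

For $l\le\lfloor s\rfloor+1$, the derivatives of order $l$ of the level-$j$ term are bounded by $Cc_12^{j(l-s)}$. On a cube of side $h$, approximate this term by zero if $2^{-j}\le h$, and by its Taylor polynomial of degree $\lfloor s\rfloor$ otherwise. The errors sum to at most $Cc_1h^s$. So, for $c_1$ small, $f_\theta$ is a density, $f_\theta\ge f_0/2$ and $(f_\theta,f_0)\in\mathcal R$.

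The **chain** of a point $x\in A$ is the set of the $J$ indices $(j,k)$ with $x\in I_{jk}$. If $\vartheta=(\vartheta_j)_{j\in\mathcal J}$ denotes the coefficients on this chain, then
$$\delta(x)=c_1\sum_ja_j\vartheta_j+\text{a function of the other coefficients}.\tag{17}$$
A chain is determined by its finest cube. So the number of chains is at most $CT^2(1+\Delta N^{1/(2s+d)})^d\le CT^2pe^L$.

**Step 2. The likelihood.** Let $\ell=\sum_i\log f_\theta(X_i)$. Derivatives are taken along a chain.

Let $E_1$ be the event that the support of each $w_{jk}$ contains at most $CN2^{-jd}$ observations. Since $N2^{-jd}\ge N^c$, Chernoff's bound gives $P(E_1^c)=o(1/N)$. On $E_1$, for all chains and all $\theta$,
$$|\partial_j\partial_{j'}\ell|\le CN^{-1}\,2^{(j+j')d/2}\,N2^{-(j\vee j')d}=C2^{-|j-j'|d/2}.$$
As $\ell$ is concave, it follows that $0\le-\nabla^2\ell\le CI$ on $E_1$.

Let $E_2$ be the event that $|\nabla\ell|\le T$ at the true $\theta$, for every chain. For a unit vector $u$, the variable $\langle u,\nabla\ell\rangle$ is a sum of independent centred terms. Their total variance is at most $C$, and each is bounded by $Ca_{j_1}=o(1/T)$. Bernstein's inequality and a $\frac12$-net of the unit sphere give
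$$P(E_2^c)\le CT^2pe^L\,5^Je^{-cT^2}\le\gamma p/4$$
for $C_1$ large, because $J\le C\log T$.

The box of a chain has diameter at most $CT$. So, on $E_1\cap E_2$, the bound $|\nabla\ell|\le CT$ persists when the coefficients of any one chain range over their box.

**Step 3. The posterior at the selected point.** Consider an allowed procedure, and let $P$ now include the prior. On $\mathcal A$, condition on the data, on the randomization, and on all coefficients outside the chain of $\hat x$. This fixes $\hat x$ and $\hat z$. The coefficients on the chain then have a density of the form considered in Lemma 5.

Let $\Omega$ be the event that the bounds of Step 2 on $\nabla^2\ell$ and $\nabla\ell$ hold on the whole box of this chain. This event is determined by the conditioning variables, and it contains $\mathcal A\cap E_1\cap E_2$. On $\Omega$, Lemma 5, (16) and (17) show that the conditional variance of $\delta(\hat x)$ is at least $c\,(r^e_{n,m})^2$.

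The conditional law of $\vartheta$ is log-concave. Linear images of log-concave laws are log-concave (Prékopa [17]). A log-concave density on the line with standard deviation $\sigma$ is bounded by $1/\sigma$ (Lovász and Vempala [14], Lemma 5.5). Hence, for $C_*$ small,
$$P\big(\mathcal A,\ |\hat z-\delta(\hat x)|\le C_*r^e_{n,m}\big)\le\frac\gamma2P(\mathcal A)+\frac{\gamma p}2\le\gamma P(\mathcal A).$$
This inequality between averages over the prior must also hold for at least one $\theta$. ∎

### 6.2 Proof of Theorem 2 - Test problem

Let $h=(C_1NL)^{-1/(2s+d)}$, and let $P_0$ correspond to $f=g=f_0$. Cover $A$ by at most $(1+\Delta/h)^d$ disjoint cubes of side $h$. For an allowed test, one of these cubes, $I=y+[0,h)^d$, is such that the event $F=\mathcal A\cap\{\hat x\in I\}$ satisfies
$$P_0(F)\ge e^{-L}/(C_1L).$$
Let $P_1$ correspond to $f=f_0+c_1h^sw((\cdot-y)/h)$ and $g=f_0$. This pair belongs to $\mathcal R$, and $\delta=c_1h^s$ on $I$.

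The log-likelihood ratio is a sum of independent terms bounded by $Ch^s$. Under either law, its variance and the absolute value of its mean are at most $Cnh^{2s+d}\le C/(C_1L)$. Fix $\eta>0$. By Bernstein's inequality, for $C_1$ and then $N$ large, it leaves $[-\eta,\eta]$ with probability at most
$$2e^{-c\eta^2C_1L}\le\eta P_0(F)$$
under both laws.

If the test separates at distance $c_1h^s$, then $P_0(F,D=0)\ge(1-\gamma)P_0(F)$. It follows that
$$\gamma\ge P_1(D=0\mid F)\ge\frac{e^{-\eta}(1-\gamma-\eta)}{e^\eta+\eta}.$$
Since $\gamma<1/2$, this is false for $\eta$ small. ∎

### 6.3 Proof of Theorem 4 - Lower bound

Let $\varepsilon=1$ and fix $j$. Choose $\theta_0\in\Theta$ with $|\theta_0|\le\beta_j$ and $\Lambda\theta_0\ge\omega(\beta_j)/2$. Put $\theta=\vartheta\theta_0/\beta_j$, where $\vartheta\in[-\beta_j,\beta_j]$ has the cosine prior of Lemma 5 with $J=1$, $t=T$ and scale $2\beta_j/\pi$.

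The coordinate $Z$ of the observation along $\theta_0$ is sufficient. The log-likelihood is $-(Z-\vartheta|\theta_0|/\beta_j)^2/2$. On $\{|Z|\le3T\}$, Lemma 5 shows that the posterior variance of $\Lambda\theta$ is at least
$$c\,\frac{\omega(\beta_j)^2}{\beta_j^2}\,\frac{\beta_j}T=c\,u_j^2 .$$
Moreover $P(|Z|>3T)\le e^{-2L}\le p/2\le P(\mathcal A)/2$. Hence $E[(\hat z-\Lambda\theta)^21_{\mathcal A}]\ge c\,u_j^2P(\mathcal A)/2$, and the same inequality holds for some $\theta$. ∎

### 6.4 Proof of Theorem 5 - Lower bound

We keep the blocks of Section 5.8. The vector $\theta=\varepsilon\sum_k\mu_ke_k$ belongs to $\Theta$ whenever $\mu$ lies in
$$\mathcal K=\Big\{\mu:\ \sum_kz_k^+\mu_k^2\le2L\Big\}.$$
Now put $G_k=\Psi((1+\eta)z_k^+)$, so that $G_k^2-G_k=(1+\eta)z_k^+$. As in Pinsker [16], we use a Gaussian prior conditioned on the ellipsoid. Here it is $\mathcal N(0,(G-I)^{-1})$ conditioned on $\mathcal K$. Before conditioning, $E\sum z_k^+\mu_k^2\le\sum G_k=o(L)$ by (15). So $\mathcal K$ has probability tending to one.

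Under the unconditioned prior, $|Z|_G^2$ has a chi-square law with $O(\log L)$ degrees of freedom. Therefore the event $\Omega=\{|Z|_G^2\le(2+\eta)L\}$ satisfies $P(\Omega^c)=o(p)$ under both priors.

The unconditioned posterior is $\mathcal N(G^{-1}Z,G^{-1})$. On $\Omega$, its mean and its variances satisfy
$$\sum_kz_k^+\frac{Z_k^2}{G_k^2}=\frac{|Z|_G^2}{1+\eta}\le\frac{2+\eta}{1+\eta}\,L,\qquad\sum_k\frac{z_k^+}{G_k}\le\sum_kG_k=o(L).$$
Since $(2+\eta)/(1+\eta)<2$, this posterior gives mass $1-o(1)$ to $\mathcal K$, uniformly on $\Omega$. Conditioning a normal variable on an event of probability $1-o(1)$ multiplies its variance by $1+o(1)$. On $\Omega$, the actual posterior variance of $\Lambda\theta=\varepsilon\sum\bar l_k\mu_k$ is therefore at least
$$(1-o(1))\,\varepsilon^2\sum_k\bar l_k^2/G_k\ge(1-C\eta-o(1))\,\varepsilon^2H,$$
by the second bound in (14).

Finally, $P(\mathcal A\cap\Omega)\ge(1-o(1))P(\mathcal A)$. We conclude as in Section 6.3 and let $\eta\to0$. ∎

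### 6.5 Proof of Lemma 5

Put $U_j=-\kappa_j\log\cos(\vartheta_j/\beta_j)$ and $U=\sum_jU_j-\ell$. The density is proportional to $e^{-U}$, and it vanishes to order at least four on the boundary. Integration by parts gives
$$E[(\vartheta-E\vartheta)\nabla U^\top]=I,\qquad E[\nabla U\nabla U^\top]=E\nabla^2U .$$
By the Cauchy–Schwarz inequality,
$$\operatorname{Cov}(\vartheta)\ge(E\nabla^2U)^{-1}\ge\operatorname{diag}\big((C_2+EU_j'')^{-1}\big).\tag{18}$$

A direct computation gives $U_j''=\kappa_j/\beta_j^2+(U_j')^2/\kappa_j$. Write $y_j=E(\partial_j\ell)^2$. Then
$$E(U_j')^2\le2E(\partial_jU)^2+2y_j\le2\Big(C_2+\frac{\kappa_j}{\beta_j^2}+\frac{E(U_j')^2}{\kappa_j}\Big)+2y_j .$$
All these terms are finite. Since $\kappa_j\ge4$, we deduce that $E(U_j')^2\le4(C_2+\kappa_j/\beta_j^2+y_j)$. Hence
$$EU_j''\le C_2+\frac{2\kappa_j}{\beta_j^2}+\frac{4y_j}{\kappa_j}.$$

We have $\sum y_j\le C_2Jt^2$, so at least $J/2$ indices satisfy $y_j\le2C_2t^2$. For these indices, the assumptions on $\beta_j$ give $C_2+EU_j''\le Ct/\beta_j$. The result follows from (18). ∎

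## 7 Appendix. Proof of Lemma 3

Take $x=0$ to simplify the notation. Each coordinate $\psi_j$ is bounded by $C2^{jd/2}$ and supported on a centred cube of volume at most $C2^{-jd}$. Hence
$$\int|\psi_j\psi_{j'}|\le C2^{-|j-j'|d/2},\qquad\int|\psi|^3\le C2^{j_1d/2},\qquad\int|\psi|^4\le C2^{j_1d}.$$
Since $\Sigma=\int\psi\psi^\top(f+g)$, the first bound gives $\|\Sigma\|\le C$. For large $N$,
$$2^{j_1d}/N\le CT^2N^{-2s/(2s+d)}\le\eta^2 .$$
The formulas for the cumulants of Poisson integrals then give
$$E\|\hat\Sigma-\Sigma\|_F^2=\nu^{-1}\int|\psi|^4(f+g)\le C\eta^2,$$
$$E(S_j-ES_j)^4=3\Sigma_{jj}^2+\nu^{-1}\int\psi_j^4(f+g)\le C .$$

Now condition on $\Pi_2$, which is independent of $S$. Let $F$ be measurable with $0\le F\le1$, and put $\tilde F(z)=EF(z+\zeta)$. The covariance of $\zeta$ is at least $I$. So $\tilde F$ is the convolution of a function bounded by one with the standard normal density. Its third derivative in any unit direction is therefore bounded by an absolute constant.

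Split the Poisson processes into $k$ independent parts of equal intensity. This writes $S-ES$ as a sum of $k$ i.i.d. centred vectors. As $k\to\infty$, the sum of their third absolute moments tends to $\nu^{-1/2}\int|\psi|^3(f+g)\le C\eta$. The corresponding sum for normal vectors with the same covariance tends to zero. Lindeberg's replacement argument thus gives
$$|E\tilde F(S)-E\tilde F(S')|\le C\eta,\qquad S'\sim\mathcal N(ES,\Sigma).$$
So the conditional law of $S+\zeta$ is within $C\eta$ of $\mathcal N(ES,\lambda I+\Sigma-\hat\Sigma)$ in total variation.

This last law is within $2\|\hat\Sigma-\Sigma\|_F$ of $\mathcal N(ES,\lambda I)$. The bound is trivial if $\|\hat\Sigma-\Sigma\|_F>1/2$. Otherwise it follows from Pinsker's inequality, because $\lambda\ge1$. Averaging over $\Pi_2$ completes the proof. ∎
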